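\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\def\reals{\mathbb{R}}
\def\comps{\mathbb{C}}
\def\ints{\mathbb{Z}}
\def\tor{\mathbb{T}}
\def\E{\mathbb{E}}
\def\M{\mathcal{M}}
\def\LL{\mathcal{L}}
\def\En{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]

\begin{document}

\title{The Conditioning Plateau of Stable Takens' Embeddings\\ Is Optimal in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yap and Rozell proved that delayed samples of one linear sensor approximately preserve Euclidean distances on the attractor of an oscillatory linear system. As delays are added, their bound on the conditioning levels off. For the best sensor it levels off at a value $\delta_*$ determined by the eigenvectors of the system. We prove that this plateau cannot be lowered in the worst case. For any fixed number of sensors, any $\beta\in(0,1)$ and any $\epsilon>0$, we construct a linear system with $\delta_*\le\beta$ and a periodic attractor on which every delay coordinate map has conditioning at least $\beta-\epsilon$. The sensors may be nonlinear and designed for the system, and the number, spacing and weights of the delays are unrestricted. The number of modes is polynomial in $1/\epsilon$. We then consider systems with rationally independent frequencies. With evenly spaced delays the plateau is again optimal in the worst case, up to $O((p/d)\log(d/p))$ for $p$ arbitrary sensors and $d\ge10p$ modes. With suitably chosen uneven delays, one linear sensor always does better than a positive plateau, and it comes arbitrarily close to an isometry when $\delta_*\le1/\sinh(\pi/2)$.
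\end{abstract}

\section{Introduction}

The state of a dynamical system is often inferred from the recent history of a single sensor. If $x(t)\in\reals^N$ is the state and $h$ is the sensor (or observation function), one forms the \emph{delay coordinate map}
\begin{equation}
F(x(t))=\big[\,h(x(t))\;\; h(x(t-T_s))\;\cdots\; h(x(t-(M-1)T_s))\,\big]^T .
\label{eq:dcm}
\end{equation}
By Takens' theorem and its refinements \cite{takens,embedology}, this map is generically injective on an attractor $\M$ once $M$ exceeds twice the dimension of $\M$. Algorithms that work with noisy delay vectors need more than injectivity. One would like $F$ to be a \emph{stable embedding}, which means that
\begin{equation}
C(1-\delta)\|x-x'\|^2\le\|F(x)-F(x')\|^2\le C(1+\delta)\|x-x'\|^2\qquad\text{for all }x,x'\in\M,
\label{eq:stable}
\end{equation}
with some scale $C>0$ and a small \emph{conditioning} $\delta$. All vector norms in this paper are Euclidean unless marked otherwise.

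Yap and Rozell \cite{yr} established \eqref{eq:stable} for linear systems and linear sensors. Their bound has a feature that bounds for random projections do not have: it need not tend to zero as $M$ grows. Even for the most favorable sensor it stops at
\begin{equation}
\delta_*=\frac{A_2-A_1}{A_2+A_1},
\label{eq:plateau}
\end{equation}
where $A_1$ and $A_2$ are the extreme eigenvalues of the Gram matrix of the oscillatory eigenvectors. They interpret this plateau as a fundamental limit of delay coordinates. What they prove, however, is an upper bound, and there are many ways in which a designer who knows the system might do better. The designer could tune a finite window, use a nonlinear sensor, space the delays unevenly, weight them, or add sensors. For a system with a single mode the first of these options already removes the plateau (Section~\ref{sec:one}).

Our main result is that all of these options together cannot lower the plateau in the worst case, provided the number of sensors is fixed in advance (Theorem~\ref{thm:main}). This holds even when the attractor is one closed orbit. The simplest design, with one linear sensor and a long uniform window, therefore has the best possible guarantee in terms of $A_2/A_1$.

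The systems in that theorem have resonant frequencies, and two further results describe what happens when the frequencies are rationally independent. If the delays are evenly spaced, the plateau persists for arbitrary sensors, already for a large bank of uncoupled oscillators with elliptical orbits (Theorem~\ref{thm:uniform}). If the delays can be chosen freely, a positive plateau can always be beaten, by a margin that does not depend on the dimension (Theorem~\ref{thm:uneven}).

\section{Background and Related Work}

\subsection{Linear Systems and General Delay Coordinate Maps}
\label{sec:systems}

Following \cite{yr}, a real system $\dot x=\Psi x$ in $\reals^N$ belongs to the class $\mathcal A(d)$ when $\Psi$ has simple eigenvalues, of which $2d$ are $\pm j\theta_1,\dots,\pm j\theta_d$ with $\theta_i>0$ and the others lie in the open left half-plane. Here $j^2=-1$. Let $v_i$ be a unit eigenvector for $j\theta_i$, and let $V$ have the columns $v_1,v_1^*,\dots,v_d,v_d^*$. Then $A_1$ and $A_2$ are the least and greatest eigenvalues of $V^HV$.

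We use real modal coordinates. Identify $\comps^d$ with $\reals^{2d}$, and set
\[
Bz=\sqrt2\,\operatorname{Re}\sum_{i=1}^d z_iv_i,\qquad \Gamma=B^TB .
\]
The matrices $B$ and $V$ differ by a unitary factor on the right, so $\Gamma$ and $V^HV$ have the same eigenvalues. The \emph{attractor} with amplitudes $\alpha\in\comps^d\setminus\{0\}$ is the steady-state orbit
\[
\M=\big\{B(\alpha_ie^{j\theta_it})_{i=1}^d : t\in\reals\big\}.
\]
The normalization $\|v_i\|=1$ says that each $2\times2$ diagonal block of $\Gamma$ has trace $2$. Conversely, any invertible $2d\times2d$ matrix $B$ with this property, together with any distinct positive frequencies, defines a system of class $\mathcal A(d)$ in $\reals^{2d}$. We call a system \emph{nonresonant} if $\theta_1,\dots,\theta_d$ are linearly independent over the rationals.

\begin{definition}
\label{def:map}
A \textbf{delay coordinate map with $p$ sensors} is specified by arbitrary functions $h_1,\dots,h_p:\M\to\reals$ and finitely supported probability measures $\mu_1,\dots,\mu_p$ on $\reals$, called the \textbf{schedules}. It is the map
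\[
F(x)=\Big(\sqrt{\mu_m(\tau)}\;h_m(e^{-\tau\Psi}x)\Big)_{1\le m\le p,\ \tau\in\operatorname{supp}\mu_m}.
\]
The map is \textbf{uniformly sampled} if each $\mu_m$ is uniform on an arithmetic progression, whose length, spacing and offset may depend on $m$.
\end{definition}

Up to scale, \eqref{eq:dcm} is a uniformly sampled map with one sensor. We write $\delta(F)$ for the least $\delta\in[0,1)$ such that \eqref{eq:stable} holds with some $C>0$, and we put $\delta(F)=1$ if there is none. We also write
\[
D(F)=\frac{1+\delta(F)}{1-\delta(F)},
\]
which is the square of the bi-Lipschitz distortion. Thus $\delta(F)=\delta_*$ corresponds to $D(F)=A_2/A_1$.

\subsection{The Plateau}

\begin{thm}[Yap and Rozell {\cite[Theorem III.2]{yr}}]
\label{thm:yr}
Consider a system of class $\mathcal A(d)$, an interval $T_s$ for which the $2d$ numbers $e^{\pm j\theta_iT_s}$ are distinct, and a linear sensor $x\mapsto h^Tx$. Let $\kappa_1$ and $\kappa_2$ be the least and greatest values of $|v_i^Hh|/\|h\|$, and assume $\kappa_1>0$. Then, as $M\to\infty$, the map \eqref{eq:dcm} satisfies
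\[
\delta(F)\le\frac{A_2\kappa_2^2-A_1\kappa_1^2}{A_2\kappa_2^2+A_1\kappa_1^2}+O(1/M).
\]
\end{thm}

The $O(1/M)$ term is explicit in \cite{yr} and depends on the system and on $T_s$. Since $B$ is injective, there is always a sensor with $\kappa_1=\kappa_2>0$. Every system therefore satisfies
\begin{equation}
\inf_F\delta(F)\le\delta_*,
\label{eq:upper}
\end{equation}
even when $F$ ranges only over uniformly sampled maps with one linear sensor. We ask whether \eqref{eq:upper} can be improved when $F$ ranges over all the maps of Definition~\ref{def:map}.

\subsection{Related Work}

The simulations in \cite{yr} show a plateau for particular linear sensors at a fixed sampling interval. In one experiment the predicted level is attained, and in another it is not. Stable embedding theorems for nonlinear systems with random sensors were later given in \cite{first,stabilizing}. These are again sufficient conditions, and their guarantees can also stop improving as $M$ grows. The closest recent work is that of Ng and Kutz \cite{ngkutz}. Subject to a rank conjecture for generalized Vandermonde matrices, they extend Theorem~\ref{thm:yr} to unevenly spaced delays and arrive at the same asymptotic bound. We know of no earlier lower bound that matches \eqref{eq:plateau} over all sensors and schedules.

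Other work treats different sources of poor conditioning. Casdagli et al.\ \cite{casdagli} study how the choice of delays affects the amplification of noise. Sharp estimates for Vandermonde matrices \cite{moitra} improve the $O(1/M)$ term above and leave the first term unchanged. Olshevsky \cite{olshevsky} shows that clustered eigenvalues force nearly singular Gramians. Wu \cite{wu} optimizes weighted schedules for normal operators with fixed linear sensors, whereas $\delta_*>0$ occurs only for systems that are not normal.

Our proofs use several classical ideas. Poincar\'e inequalities have served as obstructions to metric embeddings since Enflo \cite{enflo}; see also \cite{llr}. Lemma~\ref{lem:tests} combines the averaging in Wiener's lemma on the atoms of a measure \cite{katznelson} with random selection of characters, as in Alon and Roichman \cite{ar}. The schedules in Theorem~\ref{thm:uneven} come from Krivine's rounding scheme for Grothendieck's inequality \cite{krivine,alonnaor}. The last part of that theorem uses a small instance of the stability of real phase retrieval \cite{phase}.

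\section{Limits on the Conditioning of Delay Coordinate Maps}

We first state the general lower bound. We then turn to nonresonant systems, where the answer depends on the spacing of the delays.

\subsection{Arbitrary Sensors and Arbitrary Delays}

\begin{thm}[Optimality of the Plateau]
\label{thm:main}
There is an absolute constant $c_0$ with the following property. For every integer $p\ge1$, every $\beta\in(0,1)$ and every $\epsilon\in(0,1/2)$, there is a system of class $\mathcal A(d)$ in $\reals^{2d}$ with
\[
\delta_*\le\beta,\qquad d\le(p/\epsilon)^{c_0^{\,p}},
\]
and a periodic attractor $\M$ of this system, such that every delay coordinate map $F$ with $p$ sensors satisfies
\[
\delta(F)\ge\beta-\epsilon .
\]
\end{thm}

\emph{Proof: See Appendix~\ref{app:main}.}

Together with \eqref{eq:upper}, this determines the worst-case conditioning exactly.

\begin{cor}
For every $p\ge1$ and $\beta\in(0,1)$ we have $\sup_{\M}\inf_F\delta(F)=\beta$. The supremum is over attractors of systems of class $\mathcal A(d)$, $d\ge1$, with $\delta_*\le\beta$. The infimum is over delay coordinate maps with $p$ sensors.
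\end{cor}

The order of the choices matters. If the sensors and schedules were fixed first, a change of state coordinates would spoil the conditioning without changing the time series. In Theorem~\ref{thm:main} the system comes first, and the design may use complete knowledge of it. Only $p$ is fixed beforehand. This is necessary, because $2d$ sensors can read the state directly.

The lower bound concerns the delay vectors themselves, with arbitrary weights on their entries. It does not cover later processing that mixes the entries. For example, a user who knows the system can invert any injective linear $F$.

\subsection{Nonresonant Systems with Evenly Spaced Delays}

For uniform sampling we can give an explicit bound for each system. The $i$-th mode of an attractor traces an ellipse. Let $\mathbf a_i$ and $\mathbf b_i$ be its major and minor semi-axes, regarded as vectors in $\reals^N$. The time average of $x(t)x(t)^T$ is $\Sigma=\frac12\sum_i(\mathbf a_i\mathbf a_i^T+\mathbf b_i\mathbf b_i^T)$. Define
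\[
\chi=\frac{\sum_i(\|\mathbf a_i\|^2-\|\mathbf b_i\|^2)}{\sum_i(\|\mathbf a_i\|^2+\|\mathbf b_i\|^2)},
\qquad
d_{\rm eff}=\frac{\tr\Sigma}{\|\Sigma\|},
\]
where $\|\Sigma\|$ is the operator norm. The number $\chi$ is the average elongation of the ellipses, weighted by energy. The effective rank $d_{\rm eff}$ measures how many directions share that energy.

\begin{thm}[Uniform Sampling]
\label{thm:uniform}
Let $\M$ be an attractor of a nonresonant system of class $\mathcal A(d)$, and suppose that $d_{\rm eff}\ge10p$. Then every uniformly sampled delay coordinate map $F$ with $p$ sensors satisfies
\[
\delta(F)\ge\chi-20\,\frac{p}{d_{\rm eff}}\,\ln\frac{d_{\rm eff}}{p}.
\]
\end{thm}

\emph{Proof: See Appendix~\ref{app:uniform}.}

The sensors may be nonlinear, and the bound does not depend on the frequencies, the sampling intervals or the window lengths. Section~\ref{sec:bank} gives systems with $\chi=\delta_*$ and $d_{\rm eff}\ge d$. For these systems the bound approaches the plateau as $d/p\to\infty$.

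\subsection{Nonresonant Systems with Unevenly Spaced Delays}

The next result shows that Theorem~\ref{thm:main} needs resonance and that Theorem~\ref{thm:uniform} needs a restriction on the schedules. Put
\[
R_0=\frac{\sinh(\pi/2)+1}{\sinh(\pi/2)-1}\approx2.537 .
\]

\begin{thm}[Uneven Sampling]
\label{thm:uneven}
In (a) and (b), let $\M$ be an attractor of a nonresonant system of class $\mathcal A(d)$, and let $F$ range over delay coordinate maps with one linear sensor and equally weighted nonnegative delays.
\begin{enumerate}
\item[(a)] We have $\inf_FD(F)\le\max\{1,\,A_2/(R_0A_1)\}$. In particular, $\inf_F\delta(F)=0$ if $\delta_*\le1/\sinh(\pi/2)\approx0.4345$.
\item[(b)] If the planes spanned by $\operatorname{Re}v_i$ and $\operatorname{Im}v_i$ are mutually orthogonal, then $\inf_F\delta(F)=0$ whatever the value of $\delta_*$.
\item[(c)] For every $R\ge1$ there is a nonresonant system of class $\mathcal A(3)$ with $A_2/A_1=R$, and an attractor of it, on which every delay coordinate map with one linear sensor has $D(F)\ge R/24$.
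\end{enumerate}
\end{thm}

\emph{Proof: See Appendix~\ref{app:uneven}.}

For nonresonant systems, part (a) improves on the asymptotic bound of \cite{yr,ngkutz} whenever $\delta_*>0$. Part (c) shows that, with one linear sensor, the worst-case gain in $D(F)$ is at most a constant factor. The delays in (a) and (b) are tailored to the system through Kronecker's theorem and may be very long.

\section{Examples}

The following two examples can be worked out by hand. They show the roles of the dimension and of the spacing.

\subsection{A Single Ellipse}
\label{sec:one}

Let $d=1$, and choose the phase of $v_1$ so that $\Gamma=\diag(1+\beta,1-\beta)$. Then $\delta_*=\beta$. Take the sensor $h(Bz)=c^Tz$ with $c=(\sqrt{1+\beta},\sqrt{1-\beta})^T$. Delaying the sensor by $\tau$ rotates $c$ through the angle $\theta_1\tau$. For fixed $T_s$ with $\theta_1T_s\notin\pi\ints$, a long window averages over these rotations and turns the ellipse into a circle, so $\delta(F)\to\beta$.

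However, one choice of $T_s$ rotates $c$ to $c'=(\sqrt{1+\beta},-\sqrt{1-\beta})^T$. Since $\frac12(cc^T+c'c'^T)=\Gamma$, two delays at this spacing give an exact isometry. A plateau for long windows is therefore not enough to imply a lower bound for all windows.

\subsection{A Bank of Ellipses}
\label{sec:bank}

Now place $d$ copies of this ellipse in orthogonal planes, with equal amplitudes and rationally independent frequencies. Then $\chi=\delta_*=\beta$ and $d_{\rm eff}=2d/(1+\beta)\ge d$. For $d\ge10p$, Theorem~\ref{thm:uniform} and \eqref{eq:upper} give
\[
\beta-20\,\frac pd\ln\frac dp\;\le\;\inf_F\delta(F)\;\le\;\beta,
\]
where $F$ ranges over uniformly sampled maps with $p$ sensors. Beating the plateau by a fixed margin thus requires $\Omega(d)$ uniformly sampled sensors. This is the same order as reading the whole state without any delays.

Uneven sampling behaves differently. Let $M<4d$ be a power of two with $M\ge2d$, and take $2d$ columns of a Hadamard matrix of order $M$. Multiply each of the $M$ rows entrywise by the vector $(c,\dots,c)\in\reals^{2d}$. The resulting vectors have mean outer product $\Gamma$. Each is obtained from $(c,\dots,c)$ by a rotation in every plane, so by Kronecker's theorem each can be approximated by a delay of that one sensor.

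For instance, take $d=1000$ ellipses with axis ratio $3$, so that $\beta=0.8$. Every map of the form \eqref{eq:dcm} has $\delta(F)>0.66$, for all $h$, $T_s$ and $M$. Yet $2048$ unevenly spaced samples of one linear sensor can make $\delta(F)$ as small as desired.

\section{Conclusion}

As a guarantee in terms of $A_2/A_1$, the plateau of Yap and Rozell cannot be lowered by nonlinear sensors, by any choice of weighted delays, or by any fixed number of additional sensors. For nonresonant systems it remains optimal in the worst case under uniform sampling, while designed uneven schedules improve on it. Linear systems are a special case of nonlinear ones, so the lower bounds also constrain stable embedding theorems for general flows. In particular, no such theorem can promise near preservation of Euclidean distances on every smooth periodic orbit with a fixed number of sensors.

Some quantitative questions remain. We have not optimized the number of modes in Theorem~\ref{thm:main}, and our construction uses very unequal amplitudes and exponentially large frequency ratios. We do not know the true order of the error term in Theorem~\ref{thm:uniform}. Finally, Theorem~\ref{thm:uneven} places the best constant that can replace $R_0$ between $2.53$ and $24$, and its value is open.

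\appendices

\section{Proofs of the Main Results}

\subsection{Notation and preliminaries}

Let $\tor=\reals/2\pi\ints$, and give $\tor^n$ its flat Euclidean distance. Unless stated otherwise, expectations over tori use the uniform probability measure. The Fourier coefficients of a function on $\tor^n$ are $\hat f(q)=\E f(y)e^{-jq\cdot y}$. For a measure $\nu$ on $\tor^n$ we write $\hat\nu(q)=\int e^{-jq\cdot y}d\nu(y)$, and for a schedule we write $\hat\mu(\xi)=\int e^{-j\xi\tau}d\mu(\tau)$.

For a scalar or vector function $G$, let $\Var G=\E\|G-\E G\|^2$. For $I\subset\{1,\dots,n\}$, let $\Var_IG(y)$ be the variance over the angles in $I$, with the other angles held at their values in $y$. For scalar $f$, Parseval's identity gives $\E\Var_If=\sum_{q_I\ne0}|\hat f(q)|^2$, where $q_I$ is the restriction of $q$ to $I$.

\subsubsection{Spectral mass in one passband}

Both lower bounds reduce to maps on a torus of the form
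\begin{equation}
G(y)=\Big(\sqrt{\mu_m(\tau)}\;f_m(y-\tau\omega)\Big)_{m,\tau},\qquad y\in\tor^n,
\label{eq:G}
\end{equation}
where $\omega\in\reals^n$ and the $f_m$ are real and continuous.

\begin{lemma}
\label{lem:band}
Suppose that $\|G(y)-G(y')\|\le L\dist(y,y')+\zeta$ whenever $y$ and $y'$ agree outside $I$. Then for every $m$ and every $\xi\in\reals$,
\[
\sum_{q:\,q_I\ne0}|\hat f_m(q)|^2\,|\hat\mu_m(q\cdot\omega+\xi)|^2\le(L+\zeta)^2 .
\]
\end{lemma}

\begin{proof}
Fix the angles outside $I$. For a real unit vector $c$, regard $g=c^TG$ as a function on $\tor^I$. Following McShane \cite{mcshane}, put $\tilde g(u)=\min_{u'}\{g(u')+L\dist(u,u')\}$. This function is $L$-Lipschitz, and $g-\zeta\le\tilde g\le g$. Parseval's identity gives the Poincar\'e inequality $\Var\tilde g\le\E\|\nabla\tilde g\|^2\le L^2$. Hence $\Var g\le(L+\zeta)^2$. By separating real and imaginary parts, we get $\Var_I(c^TG)\le(L+\zeta)^2$ for complex unit vectors $c$ as well.

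The function $y\mapsto\int e^{-j\xi\tau}f_m(y-\tau\omega)\,d\mu_m(\tau)$ has the form $c^TG$ with $\|c\|=1$. Its Fourier coefficients are $\hat f_m(q)\hat\mu_m(q\cdot\omega+\xi)$. Averaging the variance bound over the angles outside $I$ proves the lemma.
\end{proof}

\subsubsection{A short list of test frequencies}

\begin{lemma}
\label{lem:tests}
Let $n,Q\ge1$ be integers, let $0<\eta<1/2$, and put $Q'=\lceil nQ/\eta^2\rceil$. There is a list $\LL$ of $O(n\eta^{-4}\log(nQ/\eta))$ vectors in $\{1,\dots,Q'\}^n$, possibly with repetitions, with the following property. For every probability measure $\nu$ on $\tor^n$ and every random vector $q\in\ints^n\cap[-Q,Q]^n$,
\[
\frac1{|\LL|}\sum_{\ell\in\LL}|\hat\nu(\ell)|^2\le\sup_{\ell\in\ints^n}\E_q|\hat\nu(\ell+q)|^2+2\eta^2 .
\]
\end{lemma}

\begin{proof}
Let $U$ be uniform on $\{1,\dots,Q'\}^n$. A shift by an integer vector in $[-Q,Q]^n$ changes the law of $U$ by at most $nQ/Q'\le\eta^2$ in total variation. Since $0\le|\hat\nu|^2\le1$, the mean $\E|\hat\nu(U)|^2$ exceeds the supremum in the statement by at most $\eta^2$.

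Form $\LL$ from independent copies of $U$, and consider
\[
e(u)=\frac1{|\LL|}\sum_{\ell\in\LL}\cos(\ell\cdot u)-\E\cos(U\cdot u),\qquad u\in\tor^n .
\]
By Hoeffding's inequality, $|e(u)|>\eta^2/2$ has probability at most $2\exp(-|\LL|\eta^4/8)$ for each $u$. The function $e$ is $2nQ'$-Lipschitz in the maximum norm. A union bound over a grid with $\lceil8\pi nQ'/\eta^2\rceil^n$ points therefore gives a list of the stated size with $|e|\le\eta^2$ everywhere. Because $|\hat\nu(\ell)|^2=\iint\cos(\ell\cdot(u-u'))\,d\nu(u)\,d\nu(u')$, the average of $|\hat\nu|^2$ over this list is within $\eta^2$ of $\E|\hat\nu(U)|^2$ for every $\nu$.
\end{proof}

\subsection{Outline of the lower bounds}

In both lower bounds we find a family of chords whose mean squared length varies with position on a torus. A map that beats the plateau must reproduce part of this variation. By \eqref{eq:G}, variation at the spatial frequency $\ell$ is multiplied by $\hat\mu_m(\ell\cdot\omega)$, so this multiplier cannot always be small.

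Lemma~\ref{lem:band} works in the opposite direction. If a sensor carries the energy of many independent angles, then $\hat\mu_m$ is small on most of its spectrum and on most of every translate of that spectrum. For a uniform schedule we know $\hat\mu_m$ explicitly and can compare the two requirements directly.

For general schedules, Lemma~\ref{lem:tests} supplies a list of frequencies at which every such sensor has a small multiplier on average. We attach smaller oscillators whose radii vary at these frequencies, and a new sensor is needed to reproduce that variation. Repeating the construction uses up all $p$ sensors.

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

\begin{proof}
Set $\eta=\epsilon/(13p)$, $J=\lceil1/\eta\rceil$ and $k=\lceil400/\eta^3\rceil$. Note that $\eta<1/26$.

\emph{Step 1: A circle of varying radius.}
Let $W$ be the real symmetric $J\times J$ Toeplitz matrix defined by
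\[
z^HWz=\E_t\Big[(1+\beta\sgn\cos t)\,\Big|\sum_{r=0}^{J-1}z_re^{-jrt}\Big|^2\Big].
\]
Its diagonal entries equal $1$, and its eigenvalues lie in $[1-\beta,1+\beta]$. Put
\[
b(t)=J^{-1/2}\,W^{1/2}(e^{jrt})_{r=0}^{J-1}\in\comps^J,\qquad w(t)=\|b(t)\|^2 .
\]
Then $w$ is the Fej\'er mean of $1+\beta\sgn\cos t$ in which the first harmonic is multiplied by $1-1/J$. In particular, $0<w<2$ and $w(t+\pi)=2-w(t)$. It follows that
\begin{equation}
\E\, w(t)=1,\qquad \E\, w(t)|\cos t|=\frac2\pi,\qquad \E\, w(t)\cos t=\frac2\pi\,\beta\Big(1-\frac1J\Big).
\label{eq:w}
\end{equation}

\emph{Step 2: The levels.}
We define maps $X_s:\tor^{n_s}\to\comps^{d_s}$ for $s=0,\dots,p$. Each has the form
\begin{equation}
X_s(y)=B_s\big(\alpha_\lambda e^{j\lambda\cdot y}\big)_{\lambda\in\Lambda_s},
\label{eq:X}
\end{equation}
where $\Lambda_s$ is a set of nonzero vectors with nonnegative integer entries, $0<\alpha_\lambda\le1$, and $B_s$ is block diagonal with blocks $1$ and $W^{1/2}$. The angles are arranged in \emph{groups} of size $k$. Integer vectors are padded with zeros when new angles are added.

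Level $0$ has one group, with $n_0=k$, $a_0=1$ and $X_0(y)=(e^{jy_i})_{i=1}^k$. Once level $s$ is defined, put
\[
Q_s=\Big\lceil4a_s^{-2}\sum_{\lambda\in\Lambda_s}\|\lambda\|_1\Big\rceil .
\]
If $s<p$, let $\LL_{s+1}$ be the list from Lemma~\ref{lem:tests} for the parameters $n_s$, $Q_s$ and $\eta$, and put
\[
a_{s+1}=\frac{a_s}{4\sqrt{k|\LL_{s+1}|}} .
\]
For each entry $\ell$ of $\LL_{s+1}$, introduce a group of $k$ new angles with \emph{label} $\ell$. These groups form level $s+1$. We obtain $X_{s+1}$ from $X_s$ by appending, for every new angle $y_i$ with label $\ell$, the block
\[
a_{s+1}\,e^{jy_i}\,b(\ell\cdot y)\in\comps^J .
\]
The new multi-indices are $e_i+r\ell$ for $0\le r<J$, where $e_i$ is a standard basis vector. They differ from each other and from the earlier ones, because $\ell$ is nonzero and involves only earlier angles. So \eqref{eq:X} is preserved.

We record two estimates. The blocks of level $s+1$ have total norm at most $a_{s+1}\sqrt{2k|\LL_{s+1}|}\le a_s/2$, and $a_{s+1}\le a_s/2$. Summing over the later levels gives
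\begin{equation}
\|X_p(y)-(X_s(y),0)\|\le a_s .
\label{eq:tail}
\end{equation}
Next, let $K_s\ge0$ be the Fej\'er kernel on $\tor^{n_s}$ with $\hat K_s(q)=\prod_i(1-|q_i|/Q_s)_+$. Since $\|B_s\|^2\le2$ and $1-\hat K_s(\lambda)\le\|\lambda\|_1/Q_s$, we have for every $y$
\begin{equation}
\E_u\,K_s(y-u)\|X_s(y)-X_s(u)\|^2\le4\sum_{\lambda\in\Lambda_s}\big(1-\hat K_s(\lambda)\big)\le a_s^2 .
\label{eq:fejer}
\end{equation}

\emph{Step 3: The system.}
The numbers $Q_s$ increase with $s$, and $Q_s$ bounds every entry of every $\lambda\in\Lambda_s$. Let $\omega_i=(2Q_p+1)^{i-1}$ for $1\le i\le n_p$. Then
\begin{equation}
q\cdot\omega\ne0\qquad\text{for every nonzero integer vector $q$ with }\|q\|_\infty\le2Q_p .
\label{eq:omega}
\end{equation}
Hence the frequencies $\lambda\cdot\omega$, $\lambda\in\Lambda_p$, are distinct positive integers. The matrix $B_p^TB_p$ has unit diagonal and spectrum in $[1-\beta,1+\beta]$. By Section~\ref{sec:systems}, the curve
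\[
x(t)=X_p(t\omega),\qquad t\in\tor,
\]
is a periodic attractor $\M$ of a system of class $\mathcal A(d)$, with $d=d_p$ and $\delta_*\le\beta$.

The numbers $n_0$ and $Q_0$ are $O(\eta^{-3})$. Each of $n_{s+1}$, $Q_{s+1}$ and $1/a_{s+1}$ is bounded by a fixed polynomial in $n_s$, $Q_s$, $1/a_s$ and $1/\eta$. Since $d\le Jn_p$ and $p/\epsilon>2$, we get $d\le(p/\epsilon)^{c_0^{\,p}}$ for an absolute constant $c_0$.

For the rest of the proof, suppose that a map $F$ with $p$ sensors satisfies \eqref{eq:stable} with $\delta<\beta-\epsilon$. Rescale the sensors so that $C=1$. Then $F$ is $\sqrt2$-Lipschitz on $\M$, and in particular each $h_m(x(t))$ is continuous in $t$.

\emph{Step 4: From the orbit to a torus.}
Fix a level $s$, and write $\omega$ also for its first $n_s$ entries. For $y\in\tor^{n_s}$ define
\[
f_m(y)=\E_t\,K_s(y-t\omega)\,h_m(x(t)),\qquad G(y)=\E_t\,K_s(y-t\omega)\,F(x(t)).
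\]
The substitution $t\mapsto t+\tau$ shows that $G$ has the form \eqref{eq:G}. The functions $f_m$ depend on the level, but the schedules $\mu_m$ do not. The Fourier coefficients of $f_m$ vanish outside $[-Q_s,Q_s]^{n_s}$.

By \eqref{eq:omega}, a trigonometric polynomial of degree at most $2Q_p$ in each variable has the same mean along the curve $t\mapsto t\omega$ as on the whole torus. This applies to $K_s(y-\cdot)$ and to the integrand in \eqref{eq:fejer}. Thus $K_s(y-t\omega)$ is a probability density in $t$. By \eqref{eq:tail} and \eqref{eq:fejer}, the mean of $\|x(t)-(X_s(y),0)\|$ under this density is at most $2a_s$.

Choose $t_y$ with $\|x(t_y)-(X_s(y),0)\|\le2a_s$. Then $\|G(y)-F(x(t_y))\|\le4\sqrt2\,a_s$. For two points $y,y'$, put $\rho=\|X_s(y)-X_s(y')\|$. The distance $\|x(t_y)-x(t_{y'})\|$ is within $4a_s$ of $\rho$. Applying \eqref{eq:stable} to this pair and using $12\sqrt2<17$, we obtain
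\begin{equation}
\sqrt{1-\delta}\;\rho-17a_s\le\|G(y)-G(y')\|\le\sqrt{1+\delta}\;\rho+17a_s .
\label{eq:rough}
\end{equation}

\emph{Step 5: The energy of a group.}
Let $I$ be a group of level $s$. Put $w_I(y)=w(\ell\cdot y)$ if $I$ has label $\ell$, and $w_I=1$ if $s=0$. In $X_s$, the angles of $I$ enter only their own blocks. So if $y$ and $y'$ agree outside $I$, then
\begin{equation}
\rho^2=a_s^2\,w_I(y)\sum_{i\in I}|e^{jy_i}-e^{jy_i'}|^2 .
\label{eq:fiber}
\end{equation}
Define
\[
\psi=\frac{\Var_IG}{ka_s^2},\qquad \phi_m=\frac{\Var_If_m}{ka_s^2},\qquad
\En_m(I)=\E\phi_m=\frac1{ka_s^2}\sum_{q_I\ne0}|\hat f_m(q)|^2 .
\]
By \eqref{eq:G},
\begin{equation}
\psi(y)=\sum_m\int\phi_m(y-\tau\omega)\,d\mu_m(\tau).
\label{eq:conv}
\end{equation}

Draw the angles in $I$ twice independently, keeping the others fixed. Then $\Var_IG$ is half the mean of $\|G(y)-G(y')\|^2$, and half the mean of \eqref{eq:fiber} is $ka_s^2w_I$. Minkowski's inequality and \eqref{eq:rough} give
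\[
\sqrt{(1-\delta)w_I}-\zeta_0\le\sqrt\psi\le\sqrt{(1+\delta)w_I}+\zeta_0,\qquad \zeta_0=\frac{17}{\sqrt{2k}}\le\frac\eta5 .
\]
Since $(1+\delta)w_I\le4$, squaring yields
\begin{equation}
|\psi-w_I|\le\delta\,w_I+\eta .
\label{eq:psi}
\end{equation}
Taking means in \eqref{eq:conv} and \eqref{eq:psi}, we find
\begin{equation}
1-\delta-\eta\le\sum_m\En_m(I)\le3 .
\label{eq:total}
\end{equation}

Now let $s\ge1$. The angle $\ell\cdot y$ is uniform on $\tor$, because $\ell\ne0$. By \eqref{eq:w} and \eqref{eq:psi},
\[
\E\,\psi(y)\cos(\ell\cdot y)\ge\frac2\pi\Big(\beta-\frac\beta J-\delta-\eta\Big)>\frac2\pi(\epsilon-2\eta).
\]
On the other hand, \eqref{eq:conv} gives $\hat\psi(\ell)=\sum_m\hat\phi_m(\ell)\hat\mu_m(\ell\cdot\omega)$, and $|\hat\phi_m(\ell)|\le\En_m(I)$ because $\phi_m\ge0$. Therefore every group $I$ with label $\ell$ satisfies
\begin{equation}
\sum_m\En_m(I)\,|\hat\mu_m(\ell\cdot\omega)|>\frac2\pi(\epsilon-2\eta)\ge\frac{22}{\pi}\,p\eta>7p\eta .
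\label{eq:need}
\end{equation}

\emph{Step 6: An active sensor has small multipliers at later levels.}
Call sensor $m$ \emph{active at level $s$} if $\En_m(I)\ge\eta$ for some group $I$ of level $s$. We claim that in this case
\begin{equation}
\frac1{|\LL_{s'}|}\sum_{\ell\in\LL_{s'}}|\hat\mu_m(\ell\cdot\omega)|\le2\eta\qquad\text{for all }s<s'\le p .
\label{eq:blind}
\end{equation}
By \eqref{eq:rough} and \eqref{eq:fiber}, Lemma~\ref{lem:band} applies to this group with $L=2a_s$ and $\zeta=17a_s$. Draw $q$ from $\{q:q_I\ne0\}$ with probability proportional to $|\hat f_m(q)|^2$. Then for all $\xi\in\reals$,
\[
\E_q|\hat\mu_m(q\cdot\omega+\xi)|^2\le\frac{361\,a_s^2}{ka_s^2\,\En_m(I)}\le\eta^2 .
\]
After padding with zeros, $q$ lies in $[-Q_{s'-1},Q_{s'-1}]^{n_{s'-1}}$. Let $\nu$ be the image of $\mu_m$ in $\tor^{n_{s'-1}}$ under $\tau\mapsto\tau\omega$, so that $\hat\nu(\ell)=\hat\mu_m(\ell\cdot\omega)$. By Lemma~\ref{lem:tests}, the average of $|\hat\nu|^2$ over $\LL_{s'}$ is at most $3\eta^2$. The Cauchy--Schwarz inequality now gives \eqref{eq:blind}.

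\emph{Step 7: Every level needs a new sensor.}
At level $0$, \eqref{eq:total} gives $\sum_m\En_m(I)>\epsilon-\eta>p\eta$, so some sensor is active.

Let $s\ge1$, and let $\mathcal S$ be the set of sensors that are active at some level below $s$. By \eqref{eq:blind}, some $\ell\in\LL_s$ satisfies $\sum_{m\in\mathcal S}|\hat\mu_m(\ell\cdot\omega)|\le2p\eta$. Let $I$ be a group of level $s$ with this label. By \eqref{eq:total}, the sensors in $\mathcal S$ contribute at most $6p\eta$ to the left side of \eqref{eq:need}. The sensors that are not active at level $s$ contribute at most $p\eta$. Hence some sensor outside $\mathcal S$ is active at level $s$.

The $p+1$ levels therefore require $p+1$ distinct sensors, which is a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:uniform}}
\label{app:uniform}

\begin{proof}
We may assume that $\delta=\delta(F)<1$ and $C=1$. Define
\[
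X(y)=\sum_{i=1}^d(\mathbf a_i\cos y_i+\mathbf b_i\sin y_i),\qquad y\in\tor^d,
\]
with the signs of the $\mathbf b_i$ chosen so that the flow acts by $y\mapsto y+t\theta$. By Kronecker's theorem, the closure of $\M$ is $X(\tor^d)$. Each $h_m$ is a multiple of a coordinate of $F$ composed with a linear map that preserves $\M$. It is therefore Lipschitz on $\M$ and extends continuously to the closure, where \eqref{eq:stable} continues to hold. The map $G=F\circ X$ has the form \eqref{eq:G}, with $\omega=\theta$ and $f_m=h_m\circ X$.

The map $X$ is $\sqrt{2\|\Sigma\|}$-Lipschitz, so $G$ is $2\sqrt{\|\Sigma\|}$-Lipschitz. Also $\Var G\le2\Var X=2\tr\Sigma$.

\emph{Step 1: Reflected pairs.}
For $y\in\tor^d$ put $\Xi(y)=\E_u\|G(y+u)-G(y-u)\|^2$. We have
\[
X(y+u)-X(y-u)=2\sum_i\sin u_i\,(\mathbf b_i\cos y_i-\mathbf a_i\sin y_i).
\]
The mean squared norm of this chord is $2\sum_i\|\mathbf b_i\|^2$ at $y=0$, and it is $2\sum_i\|\mathbf a_i\|^2$ at $y^\circ=(\pi/2,\dots,\pi/2)$. By \eqref{eq:stable},
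\[
\Xi(y^\circ)-\Xi(0)\ge2(1-\delta)\sum_i\|\mathbf a_i\|^2-2(1+\delta)\sum_i\|\mathbf b_i\|^2=4(\chi-\delta)\tr\Sigma .
\]
Expanding \eqref{eq:G} in Fourier series gives
\[
\Xi(y)=2\Var G-2\sum_m\sum_{q\ne0}\hat f_m(q)^2\,\hat\mu_m(2q\cdot\theta)\,e^{2jq\cdot y},
\]
where the series converges absolutely. Consequently
\begin{equation}
(\chi-\delta)\tr\Sigma\le H,\qquad\text{where } H=\sum_m\sum_{q\ne0}|\hat f_m(q)|^2\,|\hat\mu_m(2q\cdot\theta)| .
\label{eq:H}
\end{equation}

\emph{Step 2: A bound on $H$.}
Let sensor $m$ have $M_m$ delays with spacing $T_m$. Then $|\hat\mu_m(\xi)|=\Delta_m(T_m\xi)$, where
\[
\Delta_m(u)=\frac{|\sin(M_mu/2)|}{M_m|\sin(u/2)|}\le1 .
\]
Let $\nu_m$ be the measure on $\tor$ that puts mass $|\hat f_m(q)|^2$ at $T_m\,q\cdot\theta$ for each $q\ne0$. These measures have combined mass $\Var G\le2\tr\Sigma$, and $H=\sum_m\int\Delta_m(2u)\,d\nu_m(u)$.

Lemma~\ref{lem:band}, with $I=\{1,\dots,d\}$ and $\zeta=0$, gives $\int\Delta_m(u+u_0)^2d\nu_m(u)\le4\|\Sigma\|$ for every $u_0$. Since $\Delta_m(u)\ge2/\pi$ for $|u|\le\pi/M_m$, every arc of length $2\pi/M_m$ has $\nu_m$-mass at most $\pi^2\|\Sigma\|$.

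We also have $\Delta_m(2u)\le\pi/(2M_m\dist(u,\pi\ints))$. For $0<t\le1$, the set $\{u:\Delta_m(2u)>t\}$ thus lies within distance $\pi/(2M_mt)$ of $\{0,\pi\}$. It is covered by $2\lceil1/(2t)\rceil\le2/t$ arcs of length $2\pi/M_m$, so its $\nu_m$-mass is at most $2\pi^2\|\Sigma\|/t$.

Put $t_0=\pi^2p/d_{\rm eff}\le1$. Summing over $m$ and integrating over $t$, we obtain
\[
H\le2\tr\Sigma\int_0^1\min\{1,t_0/t\}\,dt=2\,t_0\ln(e/t_0)\tr\Sigma\le20\,\frac p{d_{\rm eff}}\ln\Big(\frac{d_{\rm eff}}p\Big)\tr\Sigma .
\]
Together with \eqref{eq:H}, this proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:uneven}}
\label{app:uneven}

\begin{proof}
On the range of $B$, the linear sensors are the functions $h(Bz)=c^Tz$ with $c\in\reals^{2d}$. Let $c_\tau$ be obtained from $c$ by rotating its $i$-th plane through the angle $\theta_i\tau$ for each $i$. With the schedule $\mu$, we have
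\[
\|F(Bz)\|^2=z^TS_Fz,\qquad S_F=\int c_\tau c_\tau^T\,d\mu(\tau).
\]

\emph{Parts (a) and (b).}
We claim that a positive definite $2d\times2d$ matrix $S$ is a limit of matrices $S_F$, with equally weighted nonnegative delays, if it is diagonal or has condition number at most $R_0$.

Let $c$ have the entries $\sqrt{S_{ii}}$, and let $\Omega=\diag(c)^{-1}S\diag(c)^{-1}$. Define $Z$ entrywise by $Z_{ii'}=\sin(\pi\Omega_{ii'}/2)$, so that $Z$ has unit diagonal. We check that $Z\succeq0$. If $S$ is diagonal, then $Z$ is the identity. Otherwise, write $\circ$ for entrywise products and powers, and expand
\[
\diag(c)\,Z\,\diag(c)=\sum_{r\ge0}(-1)^r\gamma_r\;S\circ\Omega^{\circ2r},\qquad\gamma_r=\frac{(\pi/2)^{2r+1}}{(2r+1)!}.
\]
Each $\Omega^{\circ2r}$ is positive semidefinite with unit diagonal. By the Schur product theorem, the eigenvalues of $S\circ\Omega^{\circ2r}$ lie between the extreme eigenvalues $s_1\le s_2$ of $S$. The $\gamma_r$ with $r$ even sum to $(\sinh(\pi/2)+1)/2$, and those with $r$ odd sum to $(\sinh(\pi/2)-1)/2$. Hence $Z\succeq0$ when $s_2/s_1\le R_0$.

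Let $\sigma$ be the vector of signs of a centered Gaussian vector with covariance $Z$. Grothendieck's identity \cite{alonnaor} states that $\E\sigma_i\sigma_{i'}=\frac2\pi\arcsin Z_{ii'}$, and this equals $\Omega_{ii'}$. Thus
\[
S=\E\,(\sigma\circ c)(\sigma\circ c)^T .
\]
The vectors $\sigma\circ c$ and $c$ have the same length in every plane. By nonresonance and Kronecker's theorem, $\sigma\circ c$ is a limit of vectors $c_\tau$ with $\tau\to\infty$. Approximating the finitely many probabilities of $\sigma$ by rationals now gives schedules with distinct, equally weighted delays for which $S_F\to S$. This proves the claim.

Let $R=A_2/A_1$. If $R\le R_0$, take $S=\Gamma$. Otherwise take the matrix power $S=\Gamma^t$ with $t=\ln R_0/\ln R$, which has condition number $R_0$. The ratio $z^TSz/z^T\Gamma z$ then varies by the factor $R^{1-t}=R/R_0$. This proves (a). In (b), the matrix $\Gamma$ is block diagonal, and it becomes diagonal for a suitable choice of the phases of the $v_i$. We may then take $S=\Gamma$.

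\emph{Part (c).}
Let $\mathcal W\subset\comps^3=\reals^6$ be the plane of vectors whose three entries are real and sum to zero, and let $\Pi$ be the orthogonal projection onto $\mathcal W$. Put $\Gamma_0=\mathrm{Id}+(R-1)\Pi$. Its three diagonal blocks have equal trace, so a multiple of $\Gamma_0$ is an admissible $\Gamma$, with $A_2/A_1=R$. Choose nonresonant frequencies and unit amplitudes.

Let $F$ have one linear sensor and $D=D(F)<\infty$. In modal coordinates the closure of $\M$ is a product of three circles, and its chords include all sufficiently short vectors of $\comps^3$. After rescaling the sensor we therefore have $\Gamma_0\preceq S_F\preceq D\,\Gamma_0$.

Draw $\tau$ from $\mu$, and let $u=\Pi c_\tau=(u_1,u_2,u_3)$. Since $\mathcal W^\perp$ has dimension four, $\E\|c_\tau-u\|^2\le4D$. The moduli of the three complex entries of $c_\tau$ do not depend on $\tau$, so $\sum_i\Var|u_i|\le4D$. For an independent copy $u'$ of $u$, this gives
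\[
\E\sum_i(|u_i|-|u_i'|)^2\le8D .
\]
Among the three products $u_iu_i'$, either two are nonnegative or two are nonpositive. Hence, for one choice of sign, two entries of $u\pm u'$ have modulus $\big||u_i|-|u_i'|\big|$. The third entry is minus the sum of these two entries, so
\[
\min_\pm\|u\pm u'\|^2\le3\sum_i(|u_i|-|u_i'|)^2 .
\]
For fixed $u'$, let $e\in\mathcal W$ be a unit vector orthogonal to $u'$. Then
\[
R\le e^TS_Fe=\E_u(e^Tu)^2\le\E_u\min_\pm\|u\pm u'\|^2 .
\]
Averaging over $u'$ gives $R\le24D$.
\end{proof}

\end{document}
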